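# More Goods, Less Regret: Active Learning of Minimal-Envy Allocations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform repeatedly gives each of $K$ agents one of $N$ goods, aiming to minimize the largest envy. Valuations are unknown, and in each epoch one agent reports a noisy value for the good she holds. We ask whether a larger inventory makes this problem harder, as additional arms do in a bandit problem. We show that it eventually makes the problem easier. For $N\ge2K\ge4$ and horizon $T\ge K^2$, the minimax regret is
$$\min\big\{(KT)^{2/3},\ KT/N+K\sqrt T\big\}$$
up to powers of $\log T$. It is flat in $N$ at first and then falls from order $T^{2/3}$ to order $\sqrt T$, with no assumption on the valuations beyond boundedness. When all agents share the same values, the rate is $\min\{\sqrt{NT},\,KT/N+\sqrt{KT}\}$, which rises and then falls.

## 1 Introduction

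A planner who assigns rooms, shifts or donated items often has more items than recipients. Recipients discover what an item is worth to them by using it, and surveying them is costly. Envy is hard to learn in this situation because it concerns goods that an agent does not hold. To find out whether one agent envies another, the planner must let the first try the second's good, and the experiment can itself be unfair.

Bhattacharya, Nguyen, Sun and Tawarmalani [4] introduced a model of online fair allocation in which only selected agents give feedback. For minimal envy, with common item qualities and two reporting agents per epoch, they prove regret $O(N^3\log T/\Delta^2)$ under a gap $\Delta$, and $\tilde O(NT^{2/3})$ without one. For unit demand, their proof gives the leading term $(N\log T)^{1/3}T^{2/3}$. All these bounds grow with the number of goods.

Such growth is expected for welfare objectives, since a hard instance stays hard when it is padded with worthless goods. For envy this argument fails: $K$ equally worthless goods form an envy-free allocation. We therefore ask how the difficulty of learning minimal envy depends on the size of the inventory.

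We answer the question for unit demand agents in three steps. First, we give an algorithm with regret $\tilde O((KT)^{2/3})$ for every $N$, allowing agent-specific values and using one report per epoch. Second, we give a polynomial-time algorithm whose total envy is $\tilde O(KT/N+K\sqrt T)$. A large inventory lets each agent keep a near substitute for her good, which she can hold while someone else tries it. Third, we prove lower bounds that match in $K$, $N$ and $T$. The table gives the resulting rates, up to logarithms.

| Values | Few goods | Intermediate | Many goods |
|---|---|---|---|
| Agent-specific | $(KT)^{2/3}$ for $N\le(KT)^{1/3}$ | $KT/N$ | $K\sqrt T$ for $N\ge\sqrt T$ |
| Common | $\sqrt{NT}$ for $N\le K^{2/3}T^{1/3}$ | $KT/N$ | $\sqrt{KT}$ for $N\ge\sqrt{KT}$ |

Section 2 states the model and the two rates. Sections 3 and 4 present the algorithms, and Section 5 the lower bounds. All proofs are in the appendices.

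### 1.1 Related Works

*Learning fair allocations:* The closest work is [4], from which we take the envy regret, the active choice of the reporting agent, and the upper and lower estimates of envy. That paper also covers bundles, which we do not, and it gives no lower bounds. Procaccia, Schiffer and Zhang [15] obtain $\tilde O(T^{2/3})$ welfare regret subject to envy-freeness in expectation. Li et al. [12] count the noisy queries needed to find an envy-free division, and Liu, Kempe and Micha [13] count the rounds needed to find one that is envy-free up to one item from reported violations. We charge each experiment the envy it causes, and the planner chooses which goods to use.

*Envy in house allocation:* With known preferences, Gan, Suksompong and Voudouris [8] decide whether an envy-free assignment exists by deleting the goods demanded by sets that violate Hall's condition. They also show that one is likely to exist under random preferences when goods are plentiful. Our Proposition 2.1 and Algorithm 2 build on their deletion idea, for worst-case cardinal values. The complexity of minimizing envy is studied in [9, 14], and uncertain preferences without learning in [1].

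*Bandit techniques:* The exponents $1/2$ and $2/3$ are familiar from partial monitoring [2], where the larger one arises when the informative actions are costly. Subsampling many arms is classical [3, 16], but relies on an assumption that good arms are frequent. We need no such assumption. We also use phased elimination [7] and an exchange step resembling Conway's join of stable matchings [10]. Our random audit adapts Clarkson's method of adding violated constraints [5] and the principle behind the reusable holdout [6].

## 2 Minimal Envy for Unit Demand Agents

There are $K\ge2$ agents and $N\ge K$ goods. Agent $j$ has an unknown value $\mu^j_g\in[0,1]$ for good $g$. An allocation $\phi$ is an injective map from agents to goods. Its envy and the optimal envy are
$$ev(\phi)=\max_{j,k}\big(\mu^j_{\phi(k)}-\mu^j_{\phi(j)}\big)\in[0,1],\qquad ev^*=\min_\phi ev(\phi).$$

At epoch $t=1,\dots,T$ the platform chooses an allocation $\phi_t$ and one agent $j$. It observes $\mu^j_{\phi_t(j)}$ plus independent, centered, $1$-subgaussian noise. The regret is
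$$R_T=\mathbb E\Big[\sum_{t=1}^T\big(ev(\phi_t)-ev^*\big)\Big].$$
Let $\mathcal R(K,N,T)$ be the smallest worst-case regret of a possibly randomized policy that knows $K$, $N$ and $T$. Constants in $O$ and $\Omega$ are universal. The notations $\tilde O$ and $\tilde\Theta$ also hide powers of $\log T$, and nothing else.

The starting point is that a large inventory always contains a nearly envy-free allocation.

**Proposition 2.1.** *Any $n\ge K$ goods admit an allocation with envy at most $1/\lfloor n/K\rfloor\le2K/n$.*

One could thus keep $K/\epsilon$ goods, estimate all $K^2/\epsilon$ values to accuracy $\epsilon$, and commit. This gives only the bound $\tilde O(K^2/\epsilon^3+\epsilon T)$, of order $T^{3/4}$. The true rate is smaller.

**Theorem 1.** *For $N\ge2K$ and $T\ge K^2$,*
$$\mathcal R(K,N,T)=\tilde\Theta\Big(\min\Big\{(KT)^{2/3},\ \frac{KT}{N}+K\sqrt T\Big\}\Big).$$

For two agents, the minimax regret is of order $T^{2/3}$ with four goods and of order $\sqrt T$ with $\sqrt T$ goods. The decrease occurs although the benchmark $ev^*$ can only improve when goods are added.

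### 2.1 A Special Example: Common Qualities

Suppose that $\mu^j_g=\mu_g$ for all $j$, and that the platform knows the values are common. This is the envy model of [4] with unit demand and reward equal to quality. The task is now to find $K$ goods whose qualities have the smallest range. Write $\mathcal R^{\rm com}$ for the minimax regret.

**Theorem 2.** *For $N\ge2K$ and $T\ge K$,*
$$\mathcal R^{\rm com}(K,N,T)=\tilde\Theta\Big(\min\Big\{\sqrt{NT},\ \frac{KT}{N}+\sqrt{KT}\Big\}\Big).$$

The hardest inventory has about $K^{2/3}T^{1/3}$ goods, where the regret is about $K^{1/3}T^{2/3}$. The second upper bound comes from halving. We split a pool of goods at its estimated median and keep the half with the smaller range. Each remaining good then needs four times as many reports, but there are half as many goods and each report costs half as much envy. Every round of halving therefore has about the same cost.

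## 3 A Regret Bound for Any Number of Goods

### 3.1 Confidence Bounds

Both of our algorithms fix an integer $L\ge1$ and work with a subset of $n$ goods. Put $\delta_s=2^{-s}$ and $\epsilon=\delta_L$. Reports on a pair $(j,g)$ are collected in batches $s=1,\dots,L$, each at most once. Batch $s$ has
$$b_s=\big\lceil8\delta_s^{-2}\log(2KnLT)\big\rceil$$
reports, with mean $\hat\mu^j_g(s)$. Starting from $\underline\nu^j_g(0)=0$ and $\bar\nu^j_g(0)=1$, define
$$\bar\nu^j_g(s)=\min\{\bar\nu^j_g(s-1),\ \hat\mu^j_g(s)+\delta_s/2\},\qquad \underline\nu^j_g(s)=\max\{\underline\nu^j_g(s-1),\ \hat\mu^j_g(s)-\delta_s/2\}.$$

We regard all batches as drawn in advance and revealed when collected. By the subgaussian tail bound and a union bound, with probability at least $1-1/T$,
$$\underline\nu^j_g(s)\le\mu^j_g\le\bar\nu^j_g(s)\le\underline\nu^j_g(s)+\delta_s\quad\text{for all }j,g,s.\tag{3.1}$$

Every algorithm is cut off at epoch $T$. If an instruction cannot be carried out, which happens only on the failure events in our analysis, the algorithm plays arbitrarily from then on.

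### 3.2 Our Algorithm and Regret Analysis

When the argument $s$ is omitted, a confidence bound refers to the last batch collected for that pair. Following [4], set
$$\overline{ev}(\phi)=\max_{j,k}\big(\bar\nu^j_{\phi(k)}-\underline\nu^j_{\phi(j)}\big),\qquad\underline{ev}(\phi)=\max_{j,k}\big(\underline\nu^j_{\phi(k)}-\bar\nu^j_{\phi(j)}\big).$$
Call $\phi$ *plausible* if $\underline{ev}(\phi)\le2K/n$. Call a pair $(j,g)$ *critical* if some plausible $\phi$ uses $g$ and has $\bar\nu^j_g\ge\underline\nu^j_{\phi(j)}$.

**Algorithm 1: Cheapest Trials**

1. Keep any $n=\min\{N,K/\epsilon\}$ goods.
2. For $\ell=0,\dots,L-1$:
   - For each critical pair $(j,g)$, choose an allocation $\psi_{j,g}$ that minimizes $\overline{ev}$ among those giving $g$ to $j$.
   - Then collect batch $\ell+1$ of each of these pairs by playing $\psi_{j,g}$.
3. Commit to an allocation minimizing $\overline{ev}$.

As in [4], we assume oracles for the static optimization problems.

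**Theorem 3.** *For $N\ge K$, $T\ge K^2$ and a suitable $L$, Algorithm 1 satisfies $R_T=O\big((KT)^{2/3}\log^{1/3}T\big)$.*

The difficulty is that an agent may have $n$ critical pairs, and a single trial may cause constant envy. Lemma B.1 shows that few trials are that expensive. Lending out agent $k$'s good costs her at most the amount by which it beats a substitute taken from another plausible allocation. When the plausible allocations are suitably ordered, these amounts telescope.

## 4 Abundant Goods

Halving does not extend directly to agent-specific values, because the agents have no common order along which to split. We instead give each agent a target level and a supply of goods at and below it.

### 4.1 Ladders

Set
$$B=2L+5,\qquad M=L+1,\qquad\gamma=\frac1{6LM},\qquad c_\ell=L+2-\ell.$$
Let $\beta_0=0$ and $\beta_{\ell+1}=(\beta_\ell+\gamma)(1+1/L)$. Then
$$\beta_\ell\le eL\gamma<\frac1{2M}\qquad(0\le\ell\le L).\tag{4.1}$$

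Agent $j$ has a *level* $\theta_j\in\epsilon\mathbb Z\cap[0,1]$. Her *ladder* has rungs $(j,y)$ at heights $y=\theta_j,\theta_j-\epsilon,\dots,-B+\epsilon$. These rungs have *depths* $1,2,\dots$ respectively. At order $\ell$, we say that:

- good $g$ *fits* rung $(j,y)$ if $\bar\nu^j_g(\ell)\ge y$;
- good $g$ is *safe* if $\bar\nu^k_g(\ell)<\theta_k+\epsilon$ for every agent $k$.

These properties refer to the pre-drawn batches, whether or not they have been collected.

A *ladder system of order $\ell$* consists of levels and a placement of $c_\ell$ goods on every rung, with no good used twice, such that:

- **(L1)** every good fits its rung;
- **(L2)** for all $s\ge1$, the top $s$ rungs of each ladder hold at most $\beta_\ell s$ unsafe goods.

By (4.1), all goods on top rungs are safe. Under (3.1), giving each agent a good from her top rung thus causes envy at most $\epsilon+\delta_\ell$.

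Since $c_\ell\ge2$, each agent also has a substitute. To obtain a report on $(j,g)$, we give $g$ to $j$, and give every other agent a good other than $g$ from her top rung. We call this a *trial*.

A system of order $0$ needs no reports. Set every level to $1$ and place
$$n=n(L):=K(L+2)(B+1)2^L$$
goods arbitrarily.

### 4.2 Our Algorithm and Regret Analysis

Phase $\ell$ converts a system of order $\ell$, called the old system, into one of order $\ell+1$. During the phase, "safe" and all trials refer to the old system, while "fits" refers to order $\ell+1$. Both properties are evaluated on demand by the tests in Lemma C.3.

The *home ladder* and *home depth* of a good record its position in the old system. An *audit sample* $H_j$ contains each good with home ladder $j$ and home depth $d$ independently with probability $\min\{1,\Lambda/d\}$, where $\Lambda=\gamma^{-1}\log(KnLT)$. All other choices follow a fixed deterministic rule.

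**Algorithm 2: Ladder Refinement**

Start from a system of order $0$. For $\ell=0,\dots,L-1$, put $D=\delta_\ell/\epsilon$ and run the following steps.

1. **Shift.** Remove one good from each rung as a *spare*. Call the spares of ladder $j$, in order of depth, $z_{j,1},z_{j,2},\dots$. Move every other good down $D$ rungs, discarding those that fall off. Rungs now have capacity $c_{\ell+1}$, and all goods are unmarked. For each $j$, set $x_j=0$ and draw $H_j$.
2. **Inspect.** For each $j$, test every placed, unmarked good with home ladder $j$ and home depth at most $W_j:=M(x_j+D)$. Mark it if it is safe, and discard it otherwise.
3. **Search.** A rung is *reached* if it has a vacancy, or if it holds a marked good that fits a reached rung. Grow the reached set one rung at a time. A rung of ladder $j$ is *deep* if its depth exceeds $x_j+D$. As soon as a deep rung, say of ladder $j$, is reached:
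   - move the goods along the path that reached it, so that the vacancy passes to this rung;
   - fill the vacancy with $z_{j,x_j+1}$, increase $x_j$ by one, and return to Step 2.
4. **Audit.** The search has now finished without reaching a deep rung. A *violator* is a placed, unmarked, safe good that fits a reached rung. If some $H_j$ contains a violator, take the least such $j$, mark one violator in $H_j$, redraw $H_j$ independently, and return to Step 2.
5. **Lower.** Delete the reached rungs, their goods, and the unused spares. Each agent's new level is the height of her highest remaining rung.

After the last phase, commit to giving each agent a good from her top rung.

**Theorem 4.** *Let $N\ge K$ and $T\ge K^2$. Run Algorithm 2 with the largest $L\ge1$ such that $n(L)\le N$ and $2^L\le\sqrt T/K$, and play arbitrarily if there is no such $L$. Then*
$$R_T\le\mathbb E\Big[\sum_{t=1}^Tev(\phi_t)\Big]=\tilde O\Big(\frac{KT}N+K\sqrt T\Big).$$

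The theorem bounds the envy itself, without subtracting $ev^*$. The algorithm uses only graph searches and sampling, and runs in time polynomial in $K$ and $T$.

The main obstacle is that lowering one agent's level can make goods on the other ladders unsafe, and checking all $n$ goods at high accuracy would cost too much. The audit detects such damage by sampling. Every detection leads to a filled vacancy, and only $\tilde O(KD)$ vacancies ever arise. A phase therefore examines $\tilde O(K\delta_\ell/\epsilon)$ goods, at a cost of $\tilde O(K/\delta_\ell)$ each.

## 5 Lower Bounds

**Theorem 5.** *Let $N\ge2K$. Even with standard Gaussian noise, the following hold.*

*(a) For $T\ge K^2$, $\ \mathcal R=\Omega(\min\{(KT)^{2/3},KT/N\})$.*

*(b) For $T\ge K$, $\ \mathcal R^{\rm com}=\Omega(\min\{\sqrt{NT},KT/N\})$.*

*(c) For $T\ge K^2$, $\ \mathcal R=\Omega(K\sqrt T)$. For $T\ge K$, $\ \mathcal R^{\rm com}=\Omega(\sqrt{KT})$.*

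In part (a), a small envy is hidden among about $K^2/4$ pairs, each of which is expensive to test. The remaining goods must be spread out so that they offer no easy solution. This limits the hidden envy to order $K/N$. Part (c) shows that no inventory, however large, removes the need to learn about a number of goods proportional to $K$.

The proofs change only in their constants if two agents report per epoch, as in [4]. A second report therefore does not improve either rate.

## 6 Conclusion

We have determined, up to logarithms, the minimax regret of learning minimal-envy allocations for unit demand agents when $N\ge2K$. Beyond a threshold, more goods make the problem easier, because they guarantee both nearly envy-free allocations and cheap experiments.

As in [4], our objective measures envy alone, so valuable goods may be left unused. It would be useful to know how much of the gain survives a welfare requirement, and how the rates change for bundles. We have not optimized the logarithmic factors in Theorem 4, and we do not know whether the rate in Theorem 3 can be attained in polynomial time.

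# Appendices

## A Proofs for Section 2

**Proof of Proposition 2.1.** Let $q=\lfloor n/K\rfloor$. Start with $\theta_j=1$ for all $j$. We maintain $\mu^j_g\le\theta_j$ for every remaining good $g$. Agent $j$ *accepts* a remaining good $g$ if $\mu^j_g\ge\theta_j-1/q$.

If all agents can be matched to accepted goods, the resulting envy is at most $1/q$. Otherwise, by Hall's theorem, some set $S$ of agents accepts fewer than $|S|$ goods in total. Delete these goods and lower $\theta_j$ by $1/q$ for each $j\in S$. This preserves the invariant.

While all $\theta_j\ge1/q$, at most $K(q-1)$ goods have been deleted, so at least $K$ remain. An agent with $\theta_j=1/q$ accepts all of them and cannot belong to $S$. Hence no $\theta_j$ falls below $1/q$, and the procedure ends with a matching. ∎

**Proof of Theorem 1.** For the upper bound, use the better of Theorems 3 and 4. For the lower bound, combine Theorem 5(a) and (c) with the inequality $\min\{x,y+z\}\le\min\{x,y\}+z$ for $z\ge0$. ∎

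**Proof of Theorem 2.** The lower bound follows in the same way from Theorem 5(b) and (c). We give two policies for the upper bound.

*Elimination.* The bound $\sqrt{NT}$ is trivial if $T<4N$. Otherwise take $n=N$ and $\epsilon=2^{-L}$ within a factor two of $\sqrt{N/T}$, with $L\ge1$. Use the confidence bounds of Section 3 without the agent index, and assume (3.1).

Call $\phi$ *surviving* if $\underline{ev}(\phi)\le\min_\psi\overline{ev}(\psi)$. In phase $\ell=0,\dots,L-1$, fix the surviving allocations. Collect batch $\ell+1$ for every good used by one of them, by playing such an allocation. At the end, commit to a surviving allocation.

The surviving set only shrinks and always contains an optimal $\phi^*$. So at the start of phase $\ell$, all its goods have confidence intervals of width at most $\delta_\ell$. Every surviving $\phi$ then satisfies
$$ev(\phi)\le\underline{ev}(\phi)+2\delta_\ell\le\overline{ev}(\phi^*)+2\delta_\ell\le ev^*+4\delta_\ell.$$
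Including the failure of (3.1), we get $R_T\le\sum_{\ell<L}4\delta_\ell Nb_{\ell+1}+4\epsilon T+1=\tilde O(\sqrt{NT})$.

*Halving.* The bound $KT/N+\sqrt{KT}$ is trivial if $T<4K$. Otherwise let $L\ge1$ be largest with $2^L\le\min\{N/K,\sqrt{T/K}\}$. Put
$$r_\ell=2^{-\ell}\Big(1+\frac3{2L}\Big)^\ell\in\big[2^{-\ell},\,e^{3/2}2^{-\ell}\big]\qquad(0\le\ell\le L).$$
We maintain a pool of $K2^{L-\ell}$ goods whose qualities have range at most $r_\ell$. The first pool is arbitrary.

Using allocations inside the pool, estimate each of its goods to within $r_\ell/(4L)$ from $O(L^2r_\ell^{-2}\log T)$ fresh reports. With probability at least $1-1/T$, all estimates in all rounds are this accurate. The estimates then have range at most $r_\ell(1+1/(2L))$.

Sort the estimates and split the pool into two equal halves. One half has at most half of this estimated range, so its true range is at most
$$\frac{r_\ell}2\Big(1+\frac1{2L}\Big)+\frac{r_\ell}{2L}=r_{\ell+1}.$$
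Keep that half. The round costs envy $\tilde O(K2^{L-\ell}/r_\ell)=\tilde O(K2^L)$.

After $L$ rounds, commit to the last $K$ goods. The expected total envy is at most $\tilde O(K2^L)+e^{3/2}2^{-L}T+1=\tilde O(KT/N+\sqrt{KT})$. ∎

## B Proofs for Section 3

Assume (3.1), so that $\underline{ev}\le ev\le\overline{ev}\le1$. The confidence intervals are nested. Hence the sets of plausible allocations and of critical pairs only shrink.

It follows that at the start of phase $\ell$, every critical pair has received batches $1,\dots,\ell$ and has an interval of width at most $\delta_\ell$. The same holds after the last phase, with $\ell=L$.

Let $\phi$ be plausible, and let $(j,k)$ attain $\overline{ev}(\phi)\ge0$. Then $(j,\phi(k))$ and $(j,\phi(j))$ are both critical. Therefore
$$\overline{ev}(\phi)\le\underline{ev}(\phi)+2\delta_\ell.\tag{B.1}$$

**Lemma B.1.** *At the start of phase $\ell$, every agent $j$ satisfies*
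$$\sum_{g:\,(j,g)\text{ critical}}\overline{ev}(\psi_{j,g})\le6K+4n\delta_\ell.$$

**Proof of Lemma B.1.** Put $\tau=2K/n+2\delta_\ell$ and $u_a(\phi)=\underline\nu^a_{\phi(a)}\in[0,1]$. By (B.1),
$$\bar\nu^a_h\le u_a(\phi)+\tau\quad\text{for every agent }a,\text{ whenever a plausible }\phi\text{ uses }h.\tag{B.2}$$

List the plausible allocations as $\phi_1,\phi_2,\dots$ in nondecreasing order of $u_j$. Let $(j,g)$ be critical. Let $\phi_r$ be the first allocation in the list that uses $g$, say $g=\phi_r(k)$. The allocation witnessing criticality comes no earlier, so
$$\underline\nu^j_g\ge\bar\nu^j_g-\delta_\ell\ge u_j(\phi_r)-\delta_\ell.\tag{B.3}$$

At most $K$ goods have $r=1$, and they contribute at most $K$ to the sum. Suppose $r>1$. Let $\phi'$ maximize $u_k$ among $\phi_1,\dots,\phi_{r-1}$, and put
$$d_{r,k}=\max\Big\{0,\ u_k(\phi_r)-\max_{r'<r}u_k(\phi_{r'})\Big\}.$$
Define $\psi(j)=g$ and, for $a\ne j$,
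$$\psi(a)=\begin{cases}\phi_r(a)&\text{if }a\ne k\text{ and }u_a(\phi_r)>u_a(\phi')+\tau,\\ \phi'(a)&\text{otherwise.}\end{cases}$$

The map $\psi$ is injective. Indeed, $\phi'$ does not use $g$, by the choice of $r$. A good $\phi_r(a)$ selected in the first case differs from $g$ because $a\ne k$, and by (B.2) it is not used by $\phi'$.

Let $v_a=\max\{u_a(\phi_r),u_a(\phi')\}$. By (B.2), every good $h$ used by $\psi$ has $\bar\nu^a_h\le v_a+\tau$. For the agents' own goods we have:

- $u_j(\psi)\ge v_j-\delta_\ell$, by (B.3) and the order of the list;
- $u_k(\psi)=v_k-d_{r,k}$, if $k\ne j$;
- $u_a(\psi)\ge v_a-\tau$ for all other $a$.

Thus $\overline{ev}(\psi_{j,g})\le\overline{ev}(\psi)\le2\tau+d_{r,k}$.

Distinct goods give distinct pairs $(r,k)$. For fixed $k$, the numbers $d_{r,k}$ are the increments of a running maximum in $[0,1]$, so they sum to at most $1$. The total is at most $K+2n\tau+K=6K+4n\delta_\ell$. ∎

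**Proof of Theorem 3.** If $K^2\log T>T/8$, the claim follows from $R_T\le T$. Otherwise choose $L\ge1$ with $\epsilon$ within a factor two of $(K^2\log T/T)^{1/3}$. Then $b_s=O(\delta_s^{-2}\log T)$. By Lemma B.1 and $n\le K/\epsilon$, the total envy during the phases is at most
$$\sum_{\ell<L}b_{\ell+1}K(6K+4n\delta_\ell)=O(K^2\epsilon^{-2}\log T).$$

Let $\phi^\circ$ be optimal among allocations of the $n$ retained goods. By Proposition 2.1 it is always plausible. Also $ev(\phi^\circ)\le ev^*+\epsilon$, since either $n=N$, or $n=K/\epsilon$ and $ev(\phi^\circ)\le\epsilon$. By (B.1), the final allocation has envy at most $\overline{ev}(\phi^\circ)\le ev^*+3\epsilon$.

Failure of (3.1) adds at most $1$ to the regret. Hence $R_T\le O(K^2\epsilon^{-2}\log T)+3\epsilon T+1$, which gives the claim. ∎

## C Proofs for Section 4

Condition on all the pre-drawn batches, and assume (3.1). The only remaining randomness is in the audit samples. In the three lemmas, phase $\ell$ starts from a ladder system of order $\ell$.

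**Lemma C.1.** *Whatever the audit samples are, the phase can be carried out and terminates. At all times every placed good fits its rung, and*
$$Y:=\sum_j(x_j+D)\le2K(L+2)D.$$
*The number of audit samples drawn is at most the final value of $Y$. At termination, the reached rungs of ladder $j$ are its top $w_j$ rungs for some $w_j\le x_j+D$, and they all have positive height.*

**Proof of Lemma C.1.** By (3.1), $\bar\nu^j_g(\ell+1)\ge\mu^j_g\ge\bar\nu^j_g(\ell)-D\epsilon$. So a good of home depth $d$ fits every rung of its home ladder of depth at least $d+D$. This covers the goods moved in Step 1. If ladder $j$ has a deep rung, then the spare $z_{j,x_j+1}$ exists and, for the same reason, fits that rung. Moves along a search path preserve fitting by definition.

An inserted spare has home depth at most $W_j$, so it is inspected immediately. Other unmarked goods do not move after Step 1. Thus, after each execution of Step 2:

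$(*)$ Every placed, unmarked good is on its home ladder $j$, has home depth $d>W_j$, and sits at depth $d+D$.

Step 1 creates $Kc_{\ell+1}D$ vacancies. Each good discarded in Step 2 creates one more, and by (L2) there are at most $\beta_\ell\sum_jW_j$ such goods. Each inserted spare fills a vacancy. Using (4.1),
$$\sum_jx_j\le Kc_{\ell+1}D+\beta_\ell MY\le Kc_{\ell+1}D+Y/2.$$
Adding $KD$ to both sides gives $Y\le2Kc_\ell D\le2K(L+2)D$.

By $(*)$, a violator sits on a deep rung. Once it is marked, the next search reaches a deep rung and inserts a spare. So there are at most $\sum_jx_j$ redraws and at most $Y$ draws in all, and the phase terminates.

At termination no deep rung is reached. Suppose $(j,y)$ is reached. By $(*)$, each higher rung of ladder $j$ has a vacancy or holds a marked good, and such a good also fits $(j,y)$. So the higher rung is reached, and the reached rungs form a top segment.

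Finally, suppose that a rung of height $0$ is reached at termination. Every good fits it, because $\bar\nu\ge\mu\ge0$. Each ladder has at least $B/\epsilon$ rungs, while $Y\le2K(L+2)/\epsilon<KB/\epsilon$. Hence some ladder $k$ has a rung of depth $x_k+D+1$. This depth is at most $W_k+D$, so by $(*)$ the rung has a vacancy or holds a marked good. It is therefore reached and deep, a contradiction. ∎

**Lemma C.2.** *With probability at least $1-1/(LT)$, the phase outputs a ladder system of order $\ell+1$.*

**Proof of Lemma C.2.** Call a terminal state *bad for $j$* if, for some integer $u\ge1$, more than $\gamma u$ violators have home ladder $j$ and home depth at most $u$. We first bound the probability of a bad state.

Draw the successive samples $H_{j,1},H_{j,2},\dots$ in advance for each $j$. By Lemma C.1, at most $Y\le n$ are used. Fix $j$ and $a$, and consider the modified run in which $H_{j,a}$ is replaced by the empty set. Its terminal state, and hence its terminal set $V$ of violators, is independent of $H_{j,a}$.

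Suppose the true run ends with $H_{j,a}$ as the current sample of $j$. Then this sample never supplied a marked good, so the two runs coincide. Termination also forces $H_{j,a}\cap V=\emptyset$.

If the modified state is bad for $j$, then more than $\gamma u$ goods of $V$ each belong to $H_{j,a}$ independently with probability at least $\min\{1,\Lambda/u\}$. The probability that all are missed is at most $e^{-\Lambda\gamma}=1/(KnLT)$. A union bound over $j$ and $a\le n$ shows that, with probability at least $1-1/(LT)$, the true terminal state is bad for no agent. Assume this.

By Lemma C.1, the new levels $\theta'_j=\theta_j-w_j\epsilon$ are nonnegative and (L1) holds. Every remaining rung is full, since rungs with a vacancy are reached.

A good $g$ that was safe in the old system and fits no reached rung is safe in the new one. To see this, fix an agent $k$.

- If $w_k=0$, then $\bar\nu^k_g(\ell+1)\le\bar\nu^k_g(\ell)<\theta'_k+\epsilon$.
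- If $w_k>0$, then rung $(k,\theta'_k+\epsilon)$ is reached and $g$ does not fit it.

A remaining marked good fits no reached rung, as otherwise its own rung would be reached. So every unsafe good in the new system is unmarked, and it either was unsafe before or is a violator.

Consider the unsafe goods on the top $s$ rungs of the new ladder $j$. By $(*)$, they have home ladder $j$ and home depths in $(W_j,s+w_j]$. If there is at least one, then $s+w_j>W_j\ge(L+1)w_j$, so $w_j<s/L$. Their number is then at most
$$(\beta_\ell+\gamma)(s+w_j)\le(\beta_\ell+\gamma)(1+1/L)s=\beta_{\ell+1}s.$$
This proves (L2). ∎

**Lemma C.3.** *With $L$ as in Theorem 4, the tests of the phase can be performed with expected total envy $\tilde O(K^2/\epsilon)$.*

**Proof of Lemma C.3.** A good on the old top rung of ladder $k$ is worth at least $\theta_k-\delta_\ell$ to $k$, and less than $\theta_a+\epsilon$ to each agent $a$. Suppose that $\mu^a_g\le\theta_a+\epsilon+p$ for all $a$ and that $\mu^j_g\ge\theta_j-q$, where $p,q\ge0$. Then the envy of a trial for $(j,g)$ is at most
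$$2\delta_\ell+p+q.\tag{C.1}$$
In both tests below, a batch that has already been collected is read at no cost.

*Testing whether $g$ is safe.* Initially all agents are undecided. For $s=0,1,\dots,\ell$:

1. Clear each undecided agent $k$ with $\bar\nu^k_g(s)<\theta_k+\epsilon$. If no undecided agent remains, answer "safe".
2. If $s=\ell$, or if some undecided $k$ has $\bar\nu^k_g(s)\ge\theta_k+\epsilon+\delta_s$, answer "unsafe".
3. Otherwise collect batch $s+1$ of $(k,g)$ for every undecided $k$.

The answer is correct because $\bar\nu^k_g(s)-\delta_s\le\bar\nu^k_g(\ell)\le\bar\nu^k_g(s)$. Whenever batch $s+1$ is collected, (C.1) applies with $p=q=\delta_s$. The test therefore costs at most $K\sum_{s<\ell}4\delta_sb_{s+1}=\tilde O(K/\delta_\ell)$.

*Testing whether a safe good $g$ fits $(j,y)$.* Read $\bar\nu^j_g(s)$ for $s=0,1,\dots,\ell+1$, and answer "no" as soon as it is below $y$. Otherwise answer "yes". Batch $s+1$ is needed only if $\bar\nu^j_g(s)\ge y$, and then (C.1) applies with $p=0$ and $q=\theta_j-y+\delta_s$.

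The algorithm needs this test only for safe goods and for rungs that are not deep. So $\theta_j-y\le(x_j+D)\epsilon$, with $x_j$ at its final value. Each batch is collected at most once. Hence all fitting tests on $g$ together cost at most
$$\sum_j\sum_{s\le\ell}b_{s+1}\big(3\delta_s+(x_j+D)\epsilon\big)=\tilde O\Big(\frac K{\delta_\ell}+\frac{Y\epsilon}{\delta_\ell^2}\Big)=\tilde O\Big(\frac K{\delta_\ell}\Big),$$
where the last step uses Lemma C.1 and $D\epsilon=\delta_\ell$.

*Counting the tested goods.* Every tested good is inspected in Step 2 or belongs to an audit sample. Step 2 inspects at most $(L+2)MY$ goods. An audit sample has expected size at most $(L+2)\Lambda(1+\log n)$. Whether $H_{j,a}$ is drawn does not depend on its contents, and at most $2K(L+2)D$ samples are drawn. So the expected number of tested goods is $\tilde O(KD)$.

The expected total envy is thus $\tilde O(KD\cdot K/\delta_\ell)=\tilde O(K^2/\epsilon)$. ∎

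**Proof of Theorem 4.** If no admissible $L$ exists, then $N<n(1)=48K$ or $T<4K^2$. The total envy is then at most $T\le48KT/N+2K\sqrt T$.

Otherwise $L\le\log_2T$ and $K^2/\epsilon\le K\sqrt T$. Maximality of $L$ gives $\epsilon=O(K/\sqrt T+KL^2/N)$.

By (3.1) and Lemma C.2, all phases output ladder systems except with probability at most $2/T$. Failure contributes at most $2$ to the expected envy. By Lemma C.3, the phases that start from ladder systems contribute $\tilde O(K^2/\epsilon)$ in total. On success, the final allocation has envy at most $2\epsilon$. Hence
$$\mathbb E\Big[\sum_tev(\phi_t)\Big]\le\tilde O(K^2/\epsilon)+2\epsilon T+2=\tilde O(KT/N+K\sqrt T).\qquad∎$$

## D Proofs for Section 5

We use the following consequence of the divergence decomposition [11, Lemma 15.1] and Pinsker's inequality. Suppose instances $0$ and $1$ have standard Gaussian noise and differ by $\epsilon$ in a single mean, which receives $Q$ reports. Then any statistic $X\in[0,T]$ of the interaction satisfies
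$$|\mathbb E_1X-\mathbb E_0X|\le\frac{\epsilon T}2\sqrt{\mathbb E_0Q}.\tag{D.1}$$

**Proof of Theorem 5(a).** Let $\epsilon=\min\{(K^2/T)^{1/3},\,K/(20N)\}\le1/40$. Split the agents into groups $\mathcal K_1$ and $\mathcal K_2$ of sizes $\lceil K/2\rceil$ and $\lfloor K/2\rfloor$. Put $m=|\mathcal K_1||\mathcal K_2|\ge K^2/5$.

Instance $0$ has two tiers $r=1,2$, each with goods $g_{r,1},\dots,g_{r,K}$. Every agent values tier 1 goods at $0.3$ and tier 2 goods at $0.7$, except that each $k\in\mathcal K_2$ values $g_{1,k}$ and $g_{2,k}$ higher by $0.2$. The other $N-2K$ goods are fillers, and everyone values the $f$-th filler at $f/(10N)$.

Let $E_r=\{(j,g_{r,k}):j\in\mathcal K_1,\ k\in\mathcal K_2\}$. For $e\in E_1\cup E_2$, instance $e$ raises the mean of pair $e$ by $\epsilon$. Call an allocation *$r$-regular* if it uses exactly tier $r$ and gives $g_{r,k}$ to every $k\in\mathcal K_2$. In all these instances:

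- an $r$-regular allocation has envy $\epsilon$ if the raised pair lies in $E_r$, and envy $0$ otherwise;
- an allocation of fillers alone has envy at least $(K-1)/(10N)\ge\epsilon$;
- every other allocation has envy at least $0.2$.

In particular $ev^*=0$. Let $R$ be the worst-case regret of a policy. A report on a pair in $E_1\cup E_2$ requires an allocation of the third kind. So in instance $0$, the expected number of such reports is at most $5R$.

Let $X_r$ count the epochs whose allocation is not $(3-r)$-regular. Since $X_1+X_2\ge T$, some $r$ has $\mathbb E_0X_r\ge T/2$. Some $e\in E_r$ receives at most $5R/m$ reports in expectation in instance $0$.

If $R\le m/(20\epsilon^2)$, then (D.1) gives $\mathbb E_eX_r\ge T/4$, so $R\ge\epsilon T/4$. Otherwise $R>K^2/(100\epsilon^2)\ge\epsilon T/100$. In both cases $R\ge\epsilon T/100$. ∎

**Proof of Theorem 5(b).** Put $m=N-K+1\ge\max\{3,N/2\}$ and $\epsilon=\min\{(K-1)/N,\sqrt{m/(4T)}\}$. In instance $0$, good $g\in\{1,\dots,N\}$ has quality
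$$\epsilon\Big\lfloor\frac{g-1}{K-1}\Big\rfloor\in[0,1].$$
The goods thus form clusters of size $K-1$ spaced $\epsilon$ apart, the last possibly smaller.

For each of the $m$ goods $g\ge K$, instance $g$ lowers $\mu_g$ by $\epsilon$. Then $g$ and the preceding cluster form a set $S_g$ of $K$ goods of equal quality. Every other set of $K$ goods has range at least $\epsilon$. The sets $S_g$ are distinct, since $g$ is the largest element of $S_g$.

Let $X_g$ count the epochs that use $S_g$, and let $Q_g$ count the reports on $g$. Then $\sum_gX_g\le T$ and $\sum_gQ_g\le T$. By (D.1) and Jensen's inequality,
$$\frac1m\sum_g\mathbb E_gX_g\le\frac Tm+\frac{\epsilon T}2\sqrt{\frac Tm}\le\frac T3+\frac T4.$$
Some instance therefore has regret at least $5\epsilon T/12$. ∎

For part (c), give the goods independent, uniformly random *types* from a set of size $A$. Each agent $j$ likes exactly one type. Let $\mu^j_g=1/2+\epsilon$ if $j$ likes the type of $g$, and $\mu^j_g=1/2$ otherwise. The likelihood factorizes over goods, so the types remain independent given the history and the policy's random seed. Call a good *exposed* once the posterior of its type has been at total variation distance more than $0.1$ from uniform.

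**Lemma D.1.** *For every policy and every $N$, the expected number of goods exposed within $T$ epochs is at most $100\epsilon^2T/A$.*

**Proof of Lemma D.1.** Fix a good. Let $Z_a$ be the likelihood ratio of its reports under type $a$, relative to the reference law $\mathcal N(1/2,1)$. Define
$$\bar Z=\frac1A\sum_aZ_a,\qquad\Xi=\frac1A\sum_a(Z_a-1-\log Z_a),\qquad\Phi=\Xi/\bar Z\ge0.$$
Initially $\Phi=0$. The posterior is $p_a=Z_a/(A\bar Z)$, and
$$\Xi=(\bar Z-1-\log\bar Z)+\mathrm{KL}(\text{uniform}\,\|\,p).$$

Suppose $\Phi<0.01$. The function $(z-1-\log z)/z$ exceeds $0.15$ outside $(1/2,2)$, so $\bar Z\in(1/2,2)$. The divergence is then below $0.02$. By Pinsker's inequality, $p$ is within $0.1$ of uniform.

Now take one more report on this good, and use primes for the updated quantities. Under the reference law, each $Z_a'$ has mean $Z_a$. The quantity $-\log Z_a$ increases in mean by $\epsilon^2/2$ for the type that the reporting agent likes, and is unchanged for the other types. The predictive law of the report has density $\bar Z'/\bar Z$ with respect to the reference law. Therefore
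$$\mathbb E[\Phi'\mid\text{past}]=\frac{\mathbb E_{\rm ref}[\Xi']}{\bar Z}=\Phi+\frac{\epsilon^2}{2A\bar Z}\le\Phi+\frac{\epsilon^2}A.$$

Freeze each good's $\Phi$ when it first becomes at least $0.01$. One good is reported on per epoch, so the sum of these potentials has expectation at most $\epsilon^2T/A$ at the end. Every exposed good contributes at least $0.01$ to the sum. ∎

**Proof of Theorem 5(c).** Take $\epsilon^2=KA/(2000T)$, with $A$ specified below. In both cases $\epsilon\le1/2$.

Fix an epoch $t$. By Lemma D.1 and Markov's inequality, with probability at least $1/2$, at most $K/10$ goods are exposed before $t$. Condition on such a history and on the policy's seed, which together determine $\phi_t$. Let $U$ be the set of agents who receive unexposed goods. Then $|U|\ge0.9K$, and so $|U|\ge2$.

*Agent-specific values.* Let $A=K$, and let agent $j$ like type $j$. Then $ev^*=0$. Indeed, take any $K$ goods, give a good of type $j$ to each agent $j$ whose type occurs among them, and assign the rest arbitrarily.

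Fix $k\in U$. The type $j$ of $\phi_t(k)$ lies in $U\setminus\{k\}$ with conditional probability at least $(|U|-1)/K-0.1\ge0.3$. Given any such $j$, posterior independence shows that $\phi_t(j)$ has a type other than $j$ with probability at least $1-1/K-0.1\ge0.4$. In that case $j$ envies $k$ by $\epsilon$. The regret averaged over the types is thus at least $0.06\,\epsilon T=\Omega(K\sqrt T)$.

*Common values.* Let $A=2$, and let all agents like the same type. Since $N\ge2K$, some $K$ goods share a type, so $ev^*=0$. Two unexposed goods have different types with conditional probability at least $0.4$, and then the envy is $\epsilon$. The average regret is at least $0.2\,\epsilon T=\Omega(\sqrt{KT})$.

In each case, some fixed assignment of types has regret at least the average. ∎
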